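# A Donsker–Varadhan Law of the Iterated Logarithm for Estimators of Absolutely Continuous Multivariate Distribution Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ be an absolutely continuous cumulative distribution function (CDF) on $\mathbb R^d$, $d\ge2$. We find all almost sure limit points of the distribution, under $F$, of the error of the empirical CDF, on the scale of the lower law of the iterated logarithm (LIL). They are exactly the mixtures of normal laws, possibly defective, whose mean inverse variance is at most one. This gives an explicit, distribution-free lower LIL for every $L_p(F)$-norm, $0<p<\infty$. The same results hold for kernel estimators with a nonnegative second order kernel, if $F$ has bounded continuous second derivatives and $nh^4\log\log n=O(1)$. They follow from a large deviation principle for the occupation measure of the Brownian sheet, whose rate function differs from the Fisher information that governs Brownian motion.

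**Keywords:** $L_p$-norm; LIL; kernel estimator; empirical CDF; Brownian sheet; occupation measure

**MSC:** 60F15; 60F10; 60G60; 62G05

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations in $\mathbb R^d$ with CDF $F$, and let $F$ also denote their law. The empirical CDF and its kernel version, with kernel $K$ and bandwidth $h=h_n$, are

$$F_n(x)=\frac1n\sum_{i=1}^n\mathbf 1(X_i\le x),\qquad \hat F(x)=\int F_n(x-hu)K(u)\,du. \tag{1}$$

Write $\|y\|_p=(\int|y|^p\,dF)^{1/p}$. For $d=1$, continuous $F$ and $p\geq 1$, Gajek, Kałuszka, and Lenic (1996) [1] computed the constant in

$$\limsup_{n\to\infty}\sqrt{\frac{n}{2\log\log n}}\,\|F_n-F\|_p=C(p)\quad a.s., \tag{2}$$

and Cheng (2024) [2] carried (2) over to $\hat F$. These laws describe the largest errors that occur infinitely often. For the smallest ones, Mogul'skii (1979) [3] proved

$$\liminf_{n\to\infty}\sqrt{n\log\log n}\,\|F_n-F\|_2=1/\sqrt8\quad a.s. \tag{3}$$

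For Brownian motion, lower laws of this kind are explained by a theorem of Donsker and Varadhan (1977) [4]. The limit points of the suitably rescaled occupation measure are the subprobability densities with Fisher information at most one. The constant for each $L_p$-norm then comes from an eigenvalue problem.

For $d\ge2$, Brownian motion is replaced by the Brownian sheet $W$, for which Kac's formula is not available; see Khoshnevisan and Pemantle (2000) [5] for the resulting difficulties with occupation times. Csáki (1984) [6] proved

$$-\log P\big(\|W\|_{L_2[0,1]^d}\le\varepsilon\big)\sim\frac{(\log\varepsilon^{-2})^{2d-2}}{c_d^2\,\varepsilon^2},\qquad c_d=\sqrt8\,\pi^{d-1}(d-1)!, \tag{4}$$

and Karol', Nazarov, and Nikitin (2008) [7] extended this Hilbert space result to other tensor product fields. For $1<p<\infty$, the order of the small ball probability follows from entropy estimates through the theorem of Kuelbs and Li (1993) [8]; see [9]. For the supremum norm, the order was found by Talagrand (1994) [10] when $d=2$, and by Bilyk, Neumayer, and Ullrich (2026) [11] and Wengiel (2026) [12] when $d\ge3$. We know of no published exact constant for $p\ne2$, and of no analogue of the Donsker–Varadhan theorem for the sheet.

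Our purpose is to prove such an analogue and to apply it to $F_n$ and $\hat F$. One consequence is that, for $d\ge2$, every absolutely continuous $F$ and every $0<p<\infty$,

$$\liminf_{n\to\infty}\frac{\sqrt{n\log\log n}}{(\log\log\log n)^{d-1}}\,\|F_n-F\|_p=\frac{\gamma_p}{c_d}\quad a.s., \tag{5}$$

where $\gamma_p=(E|Z|^p)^{1/p}$ and $Z$ is standard normal.

The events to be estimated need not be convex, and the main new tool is a central limit theorem for arbitrary random vectors (Lemma 2). It says that most projections in a sufficiently spread out family become nearly normal after conditioning on an observation that carries little information. For random directions, results of this type go back to Sudakov and to Diaconis and Freedman (1984) [13]. Conditioning on a noisy observation is taken from Eldan (2020) [14] and El Alaoui and Montanari (2022) [15]. The use of functionals that survive added Gaussian noise was suggested by the entropy estimates of Latała (2006) [16], and the differential equation for characteristic functions is the Stein–Tikhomirov method [17].

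Section 2 states the assumptions and results, and Section 3 contains the proofs.

## 2. Assumptions and the Main Results

The first assumption is in force throughout. The second is needed only for $\hat F$.

**Assumption 1.** *$d\ge2$, and $F$ has a Lebesgue density $f$ on $\mathbb R^d$.*

**Assumption 2.** *$F$ has bounded continuous second order partial derivatives. The kernel $K$ is a probability density with mean zero and finite second moments. The bandwidths are nonrandom and satisfy*

$$nh^4\log\log n=O(1). \tag{6}$$

Condition (6) allows the usual choice $h\asymp n^{-1/3}$.

Let $\mathcal M$ be the compact metrizable space of subprobability measures on $\mathbb R$ with the vague topology. The occupation measure of a function $y$ on $\mathbb R^d$ is $\mathcal L(y)=F\circ y^{-1}$. For $\nu\in\mathcal M$, define

$$J(\nu)=\inf\Big\{\int\sigma^{-2}\,\varrho(dm,d\sigma):\ \nu=\int\mathcal N(m,\sigma^2)\,\varrho(dm,d\sigma)\Big\}, \tag{7}$$

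where $\varrho$ ranges over subprobability measures on $\mathbb R\times(0,\infty)$ and $\inf\emptyset=\infty$. For $V\in C_0(\mathbb R)$, put

$$\mathcal E(V)=\inf_{m\in\mathbb R,\ \sigma>0}\big\{EV(m+\sigma Z)+\sigma^{-2}\big\}.$$

The normalizations are

$$N=N_\varepsilon=\frac{(\log\varepsilon^{-2})^{2d-2}}{c_d^2\,\varepsilon^2},\qquad a_n=\frac{c_d\sqrt{n\log\log n}}{(\log\log\log n)^{d-1}}. \tag{8}$$

For a finite absolutely continuous measure $\mu$, let $W_\mu$ be the continuous centered Gaussian field with covariance $\mu((-\infty,x\wedge x'])$. The $F$-Brownian bridge is $B_F=W_F-W_F(\infty)F$. For the uniform law on $[0,1]^d$, $W_F$ is the Brownian sheet.

**Theorem 1.** *Under Assumption 1, let $\mathbb G$ be $W_F$ or $B_F$. For every closed $\mathcal A\subset\mathcal M$ and every open $\mathcal O\subset\mathcal M$,*

$$\limsup_{\varepsilon\to0}\frac{\log P(\mathcal L(\mathbb G/\varepsilon)\in\mathcal A)}{N_\varepsilon}\le-\inf_{\mathcal A}J,\qquad \liminf_{\varepsilon\to0}\frac{\log P(\mathcal L(\mathbb G/\varepsilon)\in\mathcal O)}{N_\varepsilon}\ge-\inf_{\mathcal O}J. \tag{9}$$

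*Consequently, for every $V\in C_0(\mathbb R)$,*

$$\lim_{\varepsilon\to0}\frac1{N_\varepsilon}\log E\exp\Big(-N_\varepsilon\int V(\mathbb G/\varepsilon)\,dF\Big)=-\mathcal E(V). \tag{10}$$

**Corollary 1.** *Under Assumption 1, for $\mathbb G=W_F$ or $B_F$ and every $0<p<\infty$,*

$$-\log P(\|\mathbb G\|_p\le\varepsilon)\sim\gamma_p^2N_\varepsilon\qquad(\varepsilon\to0). \tag{11}$$

**Remark 1.** For $d=1$, (8) gives $N_\varepsilon=1/(8\varepsilon^2)$, and the Donsker–Varadhan rate at this speed is the Fisher information. The Fisher information of $\mathcal N(m,\sigma^2)$ is $\sigma^{-2}$. Thus, by (10), the variational formula for $d\ge2$ is the one-dimensional formula restricted to normal trial laws, whatever the shape of $V$.

We now state the LIL.

**Theorem 2.** *Under Assumption 1, with probability one, the set of limit points in $\mathcal M$ of $\mathcal L(a_n(F_n-F))$ is*

$$\mathcal C=\{\nu\in\mathcal M:J(\nu)\le1\}.$$

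*If Assumption 2 also holds, the same is true of $\mathcal L(a_n(\hat F-F))$.*

**Corollary 2.** *Let $\tilde F=F_n$ under Assumption 1, or $\tilde F=\hat F$ under Assumptions 1 and 2. For $0<p<\infty$ and $c>0$, almost surely,*

$$\liminf_{n\to\infty}a_n\|\tilde F-F\|_p=\gamma_p,\qquad \limsup_{n\to\infty}F\{x:a_n|\tilde F(x)-F(x)|\le c\}=P(|Z|\le c). \tag{12}$$

*Moreover, almost surely, $\mathcal L(a_n(\tilde F-F))$ converges weakly to $\mathcal N(0,1)$ along every subsequence on which $a_n\|\tilde F-F\|_p\to\gamma_p$.*

**Remark 2.** For $d=2$, the constant in (5) is $1/(2\pi^{3/2})$ when $p=1$ and $1/(\sqrt8\,\pi)$ when $p=2$. In one dimension the optimal occupation law changes with $p$, whereas here one law is optimal for all $p$. The supremum norm and singular distributions are not covered by our results.

## 3. Proof

We write $H(\cdot\,|\,\cdot)$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information and $\Phi$ for the CDF of $Z$. Constants $C$ may change from line to line. We use the following known results.

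**(T1)** The Gaussian correlation inequality of Royen (2014) [18]: for a centered Gaussian measure, $P(A\cap A')\ge P(A)P(A')$ whenever $A,A'$ are closed, symmetric and convex.

**(T2)** The Cameron–Martin and Borell inequalities (see [19]). Let $R$ be a centered Gaussian element of a separable Banach space, $\mathcal K$ its Cameron–Martin unit ball, and $A$ a centered ball. Then $P(R\in A+w)\ge e^{-t^2/2}P(R\in A)$ for $w\in t\mathcal K$, and $P(R\in A+t\mathcal K)\ge\Phi(t+\Phi^{-1}(P(R\in A)))$.

**(T3)** Föllmer's formula [20]. If the law of a process $\beta$ on $[0,1]$ has finite entropy $H$ relative to a multidimensional Wiener measure, then $\beta_t-\int_0^tu_s\,ds$ is a Brownian motion for an adapted $u$ with $E\int_0^1|u_t|^2dt=2H$.

**(T4)** The Kiefer approximation of Philipp and Pinzur (1980) [21]; see also [22]. On a suitable space there are partial sums $\mathbb K_n$ of independent copies of $B_F$ such that, for some $\lambda>0$,

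$$\sup_x|n(F_n(x)-F(x))-\mathbb K_n(x)|=O\big(\sqrt n\,(\log n)^{-\lambda}\big)\quad a.s. \tag{13}$$

For a continuous seminorm $S$ of a Gaussian element, let

$$\kappa(S)=\limsup_{\varepsilon\to0}\,-N_\varepsilon^{-1}\log P(S\le\varepsilon).$$

Then $\kappa(aS)=a^2\kappa(S)$. As in Li (1999) [23], applying (T1) to $\{S\le\theta\varepsilon\}$ and $\{S'\le(1-\theta)\varepsilon\}$ and optimizing over $\theta$ gives

$$\kappa(S+S')^{1/3}\le\kappa(S)^{1/3}+\kappa(S')^{1/3}. \tag{14}$$

The proof of Theorem 1 is prepared in three stages: (i) two general lemmas, (ii) bounds for the Brownian sheet (Lemmas 3–5), and (iii) passage to an arbitrary density (Lemmas 6 and 7).

**Lemma 1.** *The function $J$ is convex and lower semicontinuous, the infimum in (7) is attained when finite, and*

$$J(\nu)=\sup_{V\in C_c^\infty(\mathbb R)}\Big\{\mathcal E(V)-\int V\,d\nu\Big\}. \tag{15}$$

*If $J(\nu)<\infty$, then $\nu[-c,c]\le P(|Z|\le c\sqrt{J(\nu)})$. If also $\nu(\mathbb R)=1$, then for $p>0$,*

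$$\int|y|^p\,d\nu\ge\gamma_p^p\,J(\nu)^{-p/2}, \tag{16}$$

*with equality only if $\nu=\mathcal N(0,1/J(\nu))$.*

**Proof.** Convexity is clear. Suppose that $\nu_i\to\nu$ and that $\nu_i$ has a mixing measure $\varrho_i$ with $\int\sigma^{-2}d\varrho_i\to a<\infty$. Then $\varrho_i\{\sigma<s\}\le Cs^2$. For $V\in C_0(\mathbb R)$, the function $EV(m+\sigma Z)$ is bounded and continuous, and vanishes as $|m|+\sigma\to\infty$. Hence any vague limit point $\varrho$ of $(\varrho_i)$ represents $\nu$, and $\int\sigma^{-2}d\varrho\le a$. This proves lower semicontinuity and attainment.

Letting $\sigma\to\infty$ shows that $\mathcal E(V)\le0$, so $\inf_\nu\{J(\nu)+\int Vd\nu\}=\mathcal E(V)$. The Fenchel–Moreau theorem and the density of $C_c^\infty$ in $C_0$ give (15).

Finally, $P(|m+\sigma Z|\le c)\le P(|\sigma Z|\le c)$, strictly if $m\ne0$. Integrate with respect to an optimal $\varrho$ and apply Jensen's inequality in $t=\sigma^{-2}$. The function $P(|Z|\le c\sqrt t)$ is concave and vanishes at zero, and $t^{-p/2}$ is strictly convex. The remaining assertions follow. □

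**Lemma 2.** *For $A\ge1$ and $0<\eta<1$ there is $\Delta=\Delta(A,\eta)>0$ with the following property. Let $\xi$ be a random vector in a Euclidean space of any dimension, let $(b_x)_{x\in[0,1]^d}$ be a measurable family of vectors, and put $Y(x)=\langle\xi,b_x\rangle$. Suppose that, for some $N>0$,*

$$|b_x|\le A,\qquad E|\xi|^2\le AN,\qquad E\int Y^2dx\le A,\qquad N\iint|\langle b_x,b_y\rangle|^3\,dx\,dy\le\Delta.$$

*Then, on an extension of the probability space, there is a random vector $O$ with $I(\xi;O)\le\eta N$ and*

$$E\int\Big|E[e^{iuY(x)}\mid O]-e^{ium(x)-u^2\sigma^2(x)/2}\Big|\,dx\le\eta\qquad(|u|\le1/\eta), \tag{17}$$

*where $m(x)$ and $\sigma^2(x)$ are the conditional mean and variance of $Y(x)$ given $O$.*

**Proof.** The constants $\lambda,l_0,s$ will be chosen at the end. Let $O_l=\xi+sG_l$, where $G_1,G_2,\dots$ are standard Gaussian vectors, independent of each other and of $\xi$. Let $E_l$ denote conditional expectation given $\mathcal F_l=\sigma(O_1,\dots,O_l)$. Let $m_l(x)$ and $\sigma_l^2(x)$ be the corresponding mean and variance of $Y(x)$. Comparison with the law of the noise alone gives

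$$I(\xi;O_1,\dots,O_l)\le lAN/(2s^2). \tag{18}$$

*Step 1: an approximate Stein identity.* Fix $l\ge0$ and $|v|\le1/\eta$. Let $\phi(x)$ be a complex $\mathcal F_l$-measurable field with $|\phi|\le1$. Put $\chi=\phi e^{ivY}$ and $z(x)=s\langle G_{l+1},b_x\rangle$. Since $Y(x)+z(x)=\langle O_{l+1},b_x\rangle$, the vector

$$\Theta=\int\chi(x)\,e^{ivz(x)+v^2s^2|b_x|^2/2}\,b_x\,dx$$

is $\mathcal F_{l+1}$-measurable. With the scalar product extended bilinearly, it follows that

$$E\langle\Theta,\xi-E_{l+1}\xi\rangle=0. \tag{19}$$

Write the exponential in $\Theta$ as $1+ivz(x)+\rho(x)$. We compute the three contributions to (19).

The first is $E\int\chi\,(Y-m_{l+1})\,dx$.

For the second, differentiation of Bayes' formula shows that the Jacobian of $E_{l+1}\xi$ with respect to $O_{l+1}$ is $s^{-2}\operatorname{Cov}(\xi\mid\mathcal F_{l+1})$. Gaussian integration by parts in $G_{l+1}$, given $\xi$ and $\mathcal F_l$, yields

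$$iv\,E\int\chi z\,(Y-m_{l+1})\,dx=-iv\,E\int\chi\,\sigma_{l+1}^2\,dx.$$

For the third, $E\rho(x)\overline{\rho(y)}=e^a-1-a$ with $a=v^2s^2\langle b_x,b_y\rangle$, and $\rho$ is independent of $\chi$. Hence

$$E\Big|\int\chi(x)\rho(x)b_x\,dx\Big|^2\le C\iint|\langle b_x,b_y\rangle|^3\,dx\,dy\le C\Delta/N.$$

Since $E|\xi-E_{l+1}\xi|^2\le AN$, the Cauchy–Schwarz inequality and (19) give

$$\Big|E\int\phi\,e^{ivY}\big(Y-m_{l+1}-iv\sigma_{l+1}^2\big)\,dx\Big|\le C_1\sqrt\Delta,\qquad C_1=C_1(A,\eta,s). \tag{20}$$

*Step 2: choice of $l$.* Since $E_l\sigma_{l+1}^2\le\sigma_l^2$, the quantity $\delta_l=\sigma_l-E_l\sigma_{l+1}$ is nonnegative, and $E_l(\sigma_{l+1}-\sigma_l)^2\le2\sigma_l\delta_l$. By the Cauchy–Schwarz inequality,

$$E_l|\sigma_{l+1}^2-\sigma_l^2|\le3\sigma_l^{3/2}\delta_l^{1/2}. \tag{21}$$

The sum over $l$ of $E\int\{(m_{l+1}-m_l)^2+\delta_l\}\,dx$ is at most $A+\sqrt A\le2A$. Fix $l<l_0$ for which this term is at most $2A/l_0$, and take $O=(O_1,\dots,O_l)$. Set

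$$\zeta(v,x)=E_l\big[e^{ivY(x)}\big(Y(x)-m_l(x)-iv\sigma_l^2(x)\big)\big].$$

Use (20) with $\phi=\mathbf 1(\sigma_l\le\lambda)\,\bar\zeta/|\zeta|$, where $0/0=0$. Together with (21), this gives

$$E\int\mathbf 1(\sigma_l\le\lambda)\,|\zeta(v,x)|\,dx\le C_1\sqrt\Delta+(1+3\lambda^{3/2}/\eta)\sqrt{2A/l_0}.$$

*Step 3: conclusion.* The function $\varphi(v)=E_le^{ivY(x)}$ solves $\varphi'=(im_l-v\sigma_l^2)\varphi+i\zeta$ with $\varphi(0)=1$. Therefore the integrand in (17) is at most $\big|\int_0^u|\zeta(v,x)|\,dv\big|$. It is also at most 2. The left side of (17) is thus bounded by

$$2A/\lambda^2+\eta^{-1}\Big\{C_1\sqrt\Delta+(1+3\lambda^{3/2}/\eta)\sqrt{2A/l_0}\Big\}.$$

Choose $\lambda$ large, then $l_0$ large, then $s$ with $l_0A/(2s^2)\le\eta$, and finally $\Delta$ small. In view of (18), the lemma follows. □

We turn to the Brownian sheet on $[0,1]^d$. For a multi-index $k$ of positive integers, of any length, set

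$$\omega_k=\prod_i\pi(k_i-\tfrac12),\qquad\psi_k(x)=\prod_i\sqrt2\sin\big(\pi(k_i-\tfrac12)x_i\big).$$

Let $T=\sqrt{2N}/\varepsilon$, $L=\log T\sim\log\varepsilon^{-2}$ and $t_k=\omega_k/T$. The Karhunen–Loève expansion, with independent standard normal $\xi_k$, reads

$$W/\varepsilon=\sum_{k\in\mathbb N^d}\frac{\xi_k\psi_k}{t_k\sqrt{2N}}.$$

Summing over $k_1$ and comparing the remaining harmonic sums with integrals gives two standard facts. First, for $e\ge1$,

$$\#\{k\in\mathbb N^e:\omega_k\le s\}\sim\frac{s(\log s)^{e-1}}{\pi^e(e-1)!}\qquad(s\to\infty). \tag{22}$$

Second, if $k$ is uniform on this set, then $(\log k_i/\log s)_{i\le e}$ converges in law to the uniform distribution on the unit simplex.

By (22) and regular variation,

$$\frac1N\sum_{k\in\mathbb N^d}\phi(t_k)\to\frac4\pi\int_0^\infty\phi(t)\,dt \tag{23}$$

for piecewise continuous $\phi$ with $|\phi(t)|\le C\log(1+t^{-2})$. Also, $\int_0^1\psi_j^2\psi_{j'}^2=1+\frac12\mathbf 1(j=j')$ in one dimension. Hence, for probability weights $(p_k)$ on $\mathbb N^e$,

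$$\int\Big(\sum_kp_k\psi_k^2-1\Big)^2dx\le C\max_{i,j}\sum_{k:\,k_i=j}p_k. \tag{24}$$

For $M\geq 2$, define

$$\mathcal I=\{l\in\mathbb N^{d-1}:\omega_l\le T/L\},\qquad\Lambda=\{k\in\mathbb N\times\mathcal I:1/M\le t_k\le M\},\qquad b_x=\Big(\frac{\psi_k(x)}{t_k\sqrt{2N}}\Big)_{k\in\Lambda}.$$

Let $P_\Lambda$ be the standard Gaussian law on $\mathbb R^\Lambda$. For fixed $M$, we have $|\Lambda|=O(N)$ and $\sup_x|b_x|=O(1)$. The next lemma is the step that fails for $d=1$.

**Lemma 3.** *For fixed $M$, $N\iint|\langle b_x,b_y\rangle|^3\,dx\,dy\to0$ as $\varepsilon\to0$.*

**Proof.** Orthonormality gives $\iint\langle b_x,b_y\rangle^2=O(1/N)$. By the Cauchy–Schwarz inequality, it suffices to show that $\iint\langle b_x,b_y\rangle^4=o(1/N)$. With $\Lambda_0=\{k:t_k\le M\}$,

$$\iint\langle b_x,b_y\rangle^4\le CN^{-4}\sum_{k^1,\dots,k^4\in\Lambda_0}\Big(\int\psi_{k^1}\psi_{k^2}\psi_{k^3}\psi_{k^4}\Big)^2.$$

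Each term is bounded. It vanishes unless, for every $i$, some signed sum of the four numbers $k_i^j-\frac12$ is zero. Thus each triple $(k^1,k^2,k^3)$ admits at most $8^d$ values of $k^4$.

Take the triple uniformly from $\Lambda_0^3$. The three vectors $(\log k_i^j/L)_i$ converge in law to independent uniform points $r^1,r^2,r^3$ of the simplex. Since $d\ge2$, almost surely $r_i^1,r_i^2,r_i^3$ are distinct for every $i$, and $\sum_i\max_jr_i^j>1$.

So, with probability tending to one, every solution satisfies $k_i^4\ge\frac12\max_{j\le3}k_i^j$ for all $i$, and hence $\omega_{k^4}>MT$. Only $o(N^3)$ triples therefore contribute. □

**Lemma 4.** *For $0<\eta<1$ there is $M$ such that the following holds for all small $\varepsilon$. For every law $\mu$ on $\mathbb R^\Lambda$ with finite second moments, with $\sigma^2(x)=\operatorname{Var}_\mu\langle\xi,b_x\rangle$,*

$$H(\mu\,|\,P_\Lambda)\ge N\Big(\int\frac{dx}{\sigma^2(x)+\eta}-\eta\Big). \tag{25}$$

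**Proof.** We may assume that $H(\mu|P_\Lambda)\le N/\eta$. Extend $\mu$ to a law $\tilde P$ of all the $\xi_k$ by adding independent centered normal coordinates, with variance $t_k^2$ if $t_k<1/M$ and variance 1 otherwise. By (23), for large $M$ and small $\varepsilon$,

$$H(\tilde P|P)\le H(\mu|P_\Lambda)+\sum_{t_k<1/M}\log(1/t_k)\le H(\mu|P_\Lambda)+\eta N/2. \tag{26}$$

Write $x=(t,y)\in[0,1]\times[0,1]^{d-1}$, and define vectors in $\mathbb R^{\mathcal I}$ by

$$\beta_t=\Big(\sum_{j\ge1}\xi_{(j,l)}\frac{\psi_j(t)}{\omega_j}\Big)_l,\qquad\Psi_y=(\psi_l(y))_l,\qquad v_y=\Big(\frac{\psi_l(y)}{\varepsilon\omega_l}\Big)_l.$$

Under $P$, $\beta$ is a standard Brownian motion. The field $\langle\beta_t,v_y\rangle$ is the part of $W/\varepsilon$ with indices in $\mathbb N\times\mathcal I$.

From now on, take moments under $\tilde P$, and put $\Sigma_t=\operatorname{Cov}(\beta_t)+\varepsilon^3\,\mathrm{Id}$. By (23), the indices outside $\Lambda$ contribute at most $C/M$ to the variance of $\langle\beta_t,v_y\rangle$. Also $|v_y|^2\le C\varepsilon^{-2}$. Thus, for large $M$ and small $\varepsilon$,

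$$\langle v_y,\Sigma_tv_y\rangle\le\sigma^2(t,y)+\eta. \tag{27}$$

Let $u$ be the drift of $\beta$ given by (T3), so that $E\int|u_t|^2dt\le2H(\tilde P|P)$. By Itô's formula, for almost every $t$,

$$\frac d{dt}\log\det\Sigma_t=\operatorname{Tr}\Sigma_t^{-1}+2E\langle u_t,\Sigma_t^{-1}(\beta_t-E\beta_t)\rangle\ge\frac12\operatorname{Tr}\Sigma_t^{-1}-2E|u_t|^2.$$

Here we used $E|\Sigma_t^{-1}(\beta_t-E\beta_t)|^2\le\operatorname{Tr}\Sigma_t^{-1}$. Since $E|\beta_1|^2=O(N)$, (22) gives $\log\det(\varepsilon^{-3}\Sigma_1)=O(|\mathcal I|L)=o(N)$. Integration in $t$ yields, uniformly in $\mu$,

$$H(\tilde P|P)\ge\frac18\int_0^1\operatorname{Tr}\Sigma_t^{-1}\,dt-o(N). \tag{28}$$

By orthonormality, the Cauchy–Schwarz inequality and (27),

$$\operatorname{Tr}\Sigma_t^{-1}=\int\langle\Psi_y,\Sigma_t^{-1}\Psi_y\rangle\,dy\ge\int\frac{\langle\Psi_y,v_y\rangle^2}{\sigma^2(t,y)+\eta}\,dy. \tag{29}$$

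By (22), $\varepsilon^{-1}\sum_{l\in\mathcal I}\omega_l^{-1}\sim\sqrt{8N}$. For weights on $\mathcal I$ proportional to $\omega_l^{-1}$, the right side of (24) is $O(1/L)$. Hence $\langle\Psi_y,v_y\rangle^2/(8N)\to1$ in $L_1(dy)$, and (25) follows from (26), (28) and (29). □

**Lemma 5.** *(a) For $V\in C_c^\infty(\mathbb R)$, uniformly over measurable functions $w:[0,1]^d\to\mathbb R$,*

$$E\exp\Big(-N\int V(w+W/\varepsilon)\,dx\Big)\le\exp\big(-N\mathcal E(V)+o(N)\big).$$

*(b) For $2\le q<\infty$, $\kappa(\|W\|_{L_q[0,1]^d})\le\gamma_q^2$.*

**Proof.** (a) Fix $\eta$ and take $M$ from Lemma 4. By conditioning on the coordinates outside $\Lambda$ and absorbing them into $w$, we may replace $W/\varepsilon$ by $Y(x)=\langle\xi,b_x\rangle$. Denote the resulting expectation by $\mathcal Z$. Now give $\xi$ the law

$$d\mu=\mathcal Z^{-1}\exp\Big(-N\int V(w+Y)\,dx\Big)\,dP_\Lambda.$$

Then $H(\mu|P_\Lambda)\le2N\sup|V|$. The entropy inequality applied to $|\xi|^2/4$ gives $E|\xi|^2\le4H(\mu|P_\Lambda)+2|\Lambda|=O(N)$. Also $\int Y^2dx\le M^2|\xi|^2/(2N)$. By Lemma 3, Lemma 2 therefore applies for all small $\varepsilon$, uniformly in $w$.

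Let $\mu_O$ be the conditional law of $\xi$ given $O$. The chain rule for entropy gives

$$-\log\mathcal Z=H(\mu|P_\Lambda)+NE\int V(w+Y)\,dx=EH(\mu_O|P_\Lambda)-I(\xi;O)+NE\int V(w+Y)\,dx.$$

By (17) and Fourier inversion of $V$, replacing $Y$ by $m+\sigma Z$, with $Z$ independent of $O$, changes $E\int V(w+Y)\,dx$ by at most $C_V\eta$. Replacing $\sigma$ by $\tilde\sigma=(\sigma^2+\eta)^{1/2}$ changes it by at most $C_V\sqrt\eta$. Applying (25) to $\mu_O$, we obtain

$$-\frac{\log\mathcal Z}N\ge E\int\big\{\tilde\sigma^{-2}+V(w+m+\tilde\sigma Z)\big\}\,dx-C_V\sqrt\eta\ge\mathcal E(V)-C_V\sqrt\eta.$$

Since $C_V$ depends only on $V$ and $\eta$ is arbitrary, (a) follows.

(b) Under a law $\tilde P$, let the $\xi_k$ be independent centered normal variables with variances $t_k^2/(1+t_k^2)$. By (23), $\log(d\tilde P/dP)$ has $\tilde P$-variance $O(N)$ and $\tilde P$-mean

$$\frac12\sum_k\Big\{\log(1+t_k^{-2})-\frac1{1+t_k^2}\Big\}\sim N.$$

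The $\tilde P$-variance of $W(x)/\varepsilon$ is $\sum_k\psi_k^2(x)/(2N(1+t_k^2))$. It is uniformly bounded, and it tends to 1 in $L_2(dx)$ by (22)–(24). Hence $\tilde E\int|W/\varepsilon|^qdx\to\gamma_q^q$.

For $\theta>1$, Markov's inequality shows that $\tilde P(\|W\|_{L_q}\le\theta\gamma_q\varepsilon)$ stays bounded away from zero. Since $\log(d\tilde P/dP)\le\theta N$ with $\tilde P$-probability tending to one, we get $P(\|W\|_{L_q}\le\theta\gamma_q\varepsilon)\ge e^{-\theta N-O(1)}$. Let $\theta\downarrow1$. □

To reach an arbitrary density, we need a rough bound whose constant does not depend on the density.

**Lemma 6.** *Let $\mu,\tau$ be finite measures on $\mathbb R^e$, with $\mu$ absolutely continuous, and let $2\le q<\infty$. If $1\le e<d$, then $\kappa(\|W_\mu\|_{L_q(\tau)})=0$. If $e=d$, then*

$$\kappa(\|W_\mu\|_{L_q(\tau)})\le C(d,q)\,\mu(\mathbb R^d)\,\tau(\mathbb R^d)^{2/q}.$$

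**Proof.** By scaling and transforming the coordinates, assume that both measures are probabilities on $[0,1]^e$ and that $\mu$ has uniform marginals.

For $j\ge0$, consider all products $D\subset[0,1]^{e-1}$ of dyadic intervals of length at least $2^{-j}$. Cut each $D\times[0,1]$ along the last coordinate into consecutive boxes of $\mu$-mass $2^{-j}$, discarding the remainder. This gives at most $(j+1)^{e-1}2^j$ boxes. By binary expansion of the first $e-1$ coordinates, every $[0,x]$ is a disjoint union of such boxes and a set of mass at most $C(j+1)^{e-1}2^{-j}$.

Let $\mathcal H_j\subset L_2(\mu)$ be spanned by the indicators of the boxes of levels $0,\dots,j$, and let $\mathcal H_{-1}=\{0\}$. Then

$$\dim\mathcal H_j\le C(j+1)^{e-1}2^j,\qquad\operatorname{dist}(\mathbf 1_{[0,x]},\mathcal H_j)^2\le C(j+1)^{e-1}2^{-j}.$$

Represent $W_\mu(x)$ as an isonormal process evaluated at $\mathbf 1_{[0,x]}$. Fix $l\ge1$, and define $\tilde P$ by multiplying the component of this process on $\mathcal H_j\ominus\mathcal H_{j-1}$ by $2^{j-l}$, for $0\le j\le l$. Summing geometric series gives

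$$d\tilde P/dP\le\exp(Cl^{e-1}2^l),\qquad\sup_x\tilde EW_\mu(x)^2\le Cl^{e-1}2^{-l}.$$

By Markov's inequality, $\|W_\mu\|_{L_q(\tau)}^2\le Cl^{e-1}2^{-l}$ with $\tilde P$-probability at least $1/2$. Take the least $l$ for which this bound is at most $\varepsilon^2$. For small $\varepsilon$, we obtain

$$-\log P(\|W_\mu\|_{L_q(\tau)}\le\varepsilon)\le C\varepsilon^{-2}(\log\varepsilon^{-1})^{2e-2},$$

which proves both claims. □

In what follows, $D_1,\dots,D_r$ is a partition of $\mathbb R^d$ into slabs cut along the first coordinate, with $p_j=F(D_j)>0$.

**Lemma 7.** *(a) For $V_1,\dots,V_r\in C_c^\infty(\mathbb R)$,*

$$\limsup_{\varepsilon\to0}\frac1N\log E\exp\Big(-N\sum_j\int_{D_j}V_j(\mathbb G/\varepsilon)\,dF\Big)\le-\sum_jp_j\mathcal E(V_j).$$

*(b) For $2\le q<\infty$, $\kappa(\|\mathbb G\mathbf 1_{D_j}\|_q)\le\gamma_q^2\,p_j^{1+2/q}$.*

**Proof.** Given $\delta>0$, choose a probability density $g$ with $\int|f-g|\le\delta$ that is constant on the cells $Q$ of a finite rectangular grid refining the slabs. Put $g_Q=\int_Qg$. Using one white noise $dW$ on $\mathbb R^d$, let

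$$W_F(x)=\int_{y\le x}\sqrt f\,dW,\qquad W_g(x)=\int_{y\le x}\sqrt g\,dW,\qquad U(x)=\int_{y\le x,\ y\in Q}\sqrt g\,dW\quad(x\in Q).$$

After affine changes of variable, the restrictions of $U$ to the cells with $g_Q>0$ are $\sqrt{g_Q}\,W^Q$, where the $W^Q$ are independent Brownian sheets.

If $x$ ranges over $Q$ and $Q'\ne Q$, the set $Q'\cap(-\infty,x]$ does not depend on at least one coordinate of $x$. So, on each cell, $W_g-U$ is a finite sum of fields $W_\mu$ with $d-1$ parameters. The field $W_F-W_g$ is distributed as $W_\mu$ with $d\mu=(\sqrt f-\sqrt g)^2dx$, a measure of mass at most $\delta$. The term $W_F(\infty)F$ has rank one, so $\kappa$ vanishes for its norm. With $R=\mathbb G-U$, Lemma 6 and (14) give

$$\kappa(\|R\|_q)\le C\delta,\qquad\kappa\big(\|U\|_{L_q(|f-g|dx)}\big)\le C\delta^{2/q},\qquad C=C(d,q). \tag{30}$$

We first prove (b). If $\sqrt{g_Q}\|W^Q\|_{L_q}\le\gamma_q\varepsilon$ for all $Q\subset D_j$, then $\int_{D_j}|U|^qg\,dx\le(\gamma_q\varepsilon)^q\int_{D_j}g$. Independence and Lemma 5(b) yield

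$$\kappa\big(\|U\mathbf 1_{D_j}\|_{L_q(g\,dx)}\big)\le\gamma_q^2\Big(\int_{D_j}g\Big)^{1+2/q}.$$

Moreover,

$$\|\mathbb G\mathbf 1_{D_j}\|_q\le\|U\mathbf 1_{D_j}\|_{L_q(g\,dx)}+\|U\|_{L_q(|f-g|dx)}+\|R\|_q.$$

Apply (14) and (30), and let $\delta\to0$.

For (a), fix $0<\eta<1/3$, and take $\delta\le\eta$ so small that $\kappa(\|R\|_2)<\eta^5$. Then $P(\|R\|_2\le\eta^2\varepsilon)\ge e^{-\eta N}$ for small $\varepsilon$.

We use the packing argument of [8]. Let $\mathcal K$ be the Cameron–Martin unit ball of $R$ in $L_2(F)$. By the first inequality in (T2), a subset of $\sqrt{\eta N}\,\mathcal K$ with mutual distances greater than $2\eta^2\varepsilon$ has at most $e^{2\eta N}$ points. By dilation, $\sqrt{N/\eta}\,\mathcal K$ is covered by at most $e^{2\eta N}$ balls of radius $2\eta\varepsilon$. By the second inequality in (T2), $R/\varepsilon$ lies within distance $3\eta$ of one of at most $e^{2\eta N}$ fixed functions, except on an event of probability at most

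$$1-\Phi\big(\sqrt{N/\eta}-\sqrt{2\eta N}\big)\le e^{-N/(8\eta)}.$$

Let $A$ bound all $|V_j|$ and $|V_j'|$. The expectation in (a) is then at most

$$e^{AN-N/(8\eta)}+e^{(2+4A)\eta N}\sup_wE\exp\Big(-N\sum_j\int_{D_j}V_j(w+U/\varepsilon)\,g\,dx\Big).$$

The last expectation factors over the cells. Since $N_{\varepsilon/\sqrt{g_Q}}\sim g_QN_\varepsilon$, Lemma 5(a) bounds it, uniformly in $w$, by

$$\exp\Big(-N\sum_j\mathcal E(V_j)\int_{D_j}g+o(N)\Big).$$

Letting $\varepsilon\to0$ and then $\eta\to0$ proves (a). □

**Proof of Theorem 1.** Let $\mathbf L_\varepsilon\in\mathcal M^r$ be the vector of occupation measures of $\mathbb G/\varepsilon$ under the laws $F(\cdot\,|D_j)$. Lemma 7(a), formula (15), Chebyshev's inequality and compactness give, for closed $\mathcal A\subset\mathcal M^r$,

$$\limsup_{\varepsilon\to0}N^{-1}\log P(\mathbf L_\varepsilon\in\mathcal A)\le-\inf_{(\nu_j)\in\mathcal A}\sum_jp_jJ(\nu_j); \tag{31}$$

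see [24, Theorem 4.5.3]. The case $r=1$ is the upper bound in (9).

For the lower bound, fix $q\ge2$ and $\sigma_1,\dots,\sigma_r>0$. Put $a=\sum_jp_j\sigma_j^{-2}$, and consider the compact set

$$\mathcal A_q=\Big\{(\nu_j):\ \nu_j(\mathbb R)=1,\ \int|y|^qd\nu_j\le(\gamma_q\sigma_j)^q\text{ for all }j\Big\}.$$

By Lemma 7(b) and (T1), $P(\mathbf L_\varepsilon\in\mathcal A_q)\ge e^{-aN-o(N)}$. By (16), $\sum_jp_jJ(\nu_j)>a$ on $\mathcal A_q$, except at the point $(\mathcal N(0,\sigma_j^2))_j$. Let $\mathcal U$ be an open neighborhood of this point. Lower semicontinuity and (31), applied to $\mathcal A_q\setminus\mathcal U$, give

$$P(\mathbf L_\varepsilon\in\mathcal A_q\cap\mathcal U)\ge e^{-aN-o(N)}. \tag{32}$$

Next we introduce the means. The functions $w(x)=\int_{y\le x}\dot w\,dF$, with $\dot w\in L_2(F)$ and $\int\dot w\,dF=0$, lie in the Cameron–Martin space of $\mathbb G$. We claim that they are dense in $L_2(F)$.

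Indeed, if $\phi$ is orthogonal to all of them, then $y\mapsto\int_{x\ge y}\phi f\,dx$ is constant on a set $\Omega$ that contains almost all of $\{f>0\}$. Let $z$ be a density point of $\Omega$ and a Lebesgue point of $\phi f$. For small $s$, there is a cube of side $s$, within distance $O(s)$ of $z$, whose vertices all lie in $\Omega$. By inclusion–exclusion, $\phi f$ integrates to zero over this cube. Hence $\phi(z)f(z)=0$, and the claim follows.

Given $m_1,\dots,m_r$, choose such a $w$ close to $\sum_jm_j\mathbf 1_{D_j}$ in $L_2(F)$. The likelihood ratio between the laws of $\mathbb G$ and $\mathbb G-\varepsilon w$ has bounded moments of every order as $\varepsilon\to0$. By Hölder's inequality, (32) remains true with $\mathbb G/\varepsilon-w$ in place of $\mathbb G/\varepsilon$. Therefore, for every open $\mathcal O$ containing $\sum_jp_j\mathcal N(m_j,\sigma_j^2)$,

$$P(\mathcal L(\mathbb G/\varepsilon)\in\mathcal O)\ge e^{-aN-o(N)}.$$

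The weights $p_j$ are arbitrary because the first marginal of $F$ is continuous. Every $\nu$ with $J(\nu)<\infty$ is a vague limit of such finite mixtures with $a\to J(\nu)$. To see this, restrict an optimal $\varrho$ to a compact set, discretize it, and give the missing mass to a normal law of large variance. This proves (9). Formula (10) follows from Varadhan's lemma. □

**Proof of Corollary 1.** The probability measures with $\int|y|^pd\nu\le\gamma_p^p$ form a closed set, on which $J\ge1$ by (16). Hence $P(\|\mathbb G\|_p\le\gamma_p\varepsilon)\le e^{-N+o(N)}$.

Conversely, take $r=1$, $\sigma_1=1$ and $q>\max(p,2)$ in (32). The $p$th absolute moment is continuous on $\mathcal A_q$. So $P(\|\mathbb G\|_p\le\theta\gamma_p\varepsilon)\ge e^{-N-o(N)}$ for every $\theta>1$. Since $N_\varepsilon$ varies regularly with index $-2$, (11) follows. □

**Proof of Theorem 2.** Put $\varepsilon_n=\sqrt n/a_n$ and $Y_n=\mathbb K_n/(\sqrt n\,\varepsilon_n)$. Then $N_{\varepsilon_n}\sim\log\log n$, and $Y_n$ has the law of $B_F/\varepsilon_n$. We first show that

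$$\sup_x|a_n(\tilde F(x)-F(x))-Y_n(x)|\to0\quad a.s. \tag{33}$$

For $\tilde F=F_n$, this follows from (13). For $\tilde F=\hat F$ there are two further terms. The bias is $O(h^2)=o(1/a_n)$ uniformly, by Taylor's formula, (6) and $d\ge2$. The other term is $S_n/\varepsilon_n$, where

$$S_n=n^{-1/2}\sup_x\Big|\int\{\mathbb K_n(x-hu)-\mathbb K_n(x)\}K(u)\,du\Big|.$$

Under Assumption 2, $F$ is Lipschitz. Orthants have polynomial covering numbers in $L_2(F)$, so Dudley's entropy bound gives $E\sup_x|B_F(x-y)-B_F(x)|\le C|y|^{1/3}$. Thus $ES_n=O(n^{-1/12})$. By the equivalence of Gaussian moments and the Borel–Cantelli lemma, $S_n=O(n^{-1/24})$ a.s. This proves (33), and it remains to find the limit points of $\mathcal L(Y_n)$.

Let $n_j=\lceil\exp(j/(\log j)^3)\rceil$, so that $\log\log n_j\sim\log j$. Outside any open neighborhood of $\mathcal C$, the infimum of $J$ exceeds 1. By (9) and the Borel–Cantelli lemma, all limit points of $\mathcal L(Y_{n_j})$ lie in $\mathcal C$ a.s.

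We have $n_{j+1}/n_j=1+O((\log j)^{-3})$. Lévy's inequality and the Gaussian tail of $\sup|B_F|$ give, almost surely,

$$\sup_x|\mathbb K_{n_j}|=O(\sqrt{n_j\log j}),\qquad\max_{n_j\le n\le n_{j+1}}\sup_x|\mathbb K_n-\mathbb K_{n_j}|=O(\sqrt{n_j}/\log j).$$

Since $1/\varepsilon_{n_j}=O(\sqrt{\log j})$, it follows that $\max_{n_j\le n\le n_{j+1}}\sup_x|Y_n-Y_{n_j}|\to0$. Hence all limit points of $\mathcal L(Y_n)$ lie in $\mathcal C$.

For the converse, take $n_j=j^j$, for which again $\log\log n_j\sim\log j$. The fields

$$B_j^*=(\mathbb K_{n_j}-\mathbb K_{n_{j-1}})/\sqrt{n_j-n_{j-1}}$$

are independent copies of $B_F$, and the same tail bound gives

$$\sup_x|Y_{n_j}-B_j^*/\varepsilon_{n_j}|=O(j^{-1/2}\log j)\quad a.s. \tag{34}$$

If an open set $\mathcal O$ meets $\mathcal C$, then $\inf_{\mathcal O}J<1$, because $J(\theta\nu)\le\theta J(\nu)$ for $0<\theta<1$. By (9), $\sum_jP(\mathcal L(B_j^*/\varepsilon_{n_j})\in\mathcal O)=\infty$. Apply the second Borel–Cantelli lemma to each such $\mathcal O$ in a countable base. With (34), this shows that almost surely every point of $\mathcal C$ is a limit point. □

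**Proof of Corollary 2.** Suppose that $a_n\|\tilde F-F\|_p\to\ell<\infty$ along a subsequence. The corresponding occupation measures are tight. By Theorem 2, each of their limit points is a probability measure $\nu$ with $J(\nu)\le1$ and $\int|y|^pd\nu\le\ell^p$. By (16), $\ell\ge\gamma_p$, and $\ell=\gamma_p$ forces $\nu=\mathcal N(0,1)$.

For $\theta>1$, Corollary 1 gives $P(\|B_j^*\|_p\le\theta\gamma_p\varepsilon_{n_j})=j^{-\theta^{-2}+o(1)}$. These independent events therefore occur infinitely often. By (33) and (34), the lower limit in (12) equals $\gamma_p$.

Finally, $\nu\mapsto\nu[-c,c]$ is upper semicontinuous on $\mathcal M$ and continuous at $\mathcal N(0,1)$. By Lemma 1, its maximum over $\mathcal C$ is attained at $\mathcal N(0,1)$. The second statement in (12) now follows from Theorem 2. □
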